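\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\Limsup{\mathop{{\rm Lim}\,{\rm sup}}}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\B{\mathbb{B}}
\def\K{\mathcal{K}}

\title[Weak sharp minima at infinity via a single inequality]{Weak sharp minima at infinity and solution stability via a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Lara, Tuyen and Nghi on existence of solutions, weak sharp minima at infinity and coercivity in nonsmooth optimization. Under their hypothesis, every feasible point with finite value satisfies the inequality of a sharp minimizer outside some ball, and the three conclusions can be read off from this inequality. The proof needs only the definitions, the compactness of the unit sphere and the Weierstrass theorem. We then obtain stability under linear perturbations from the same inequality, and show that the robustly quasiconvex case is contained in the general one.
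\end{abstract}

\maketitle

\section{Introduction}

Asymptotic cones and functions record the directions in which a sequence can escape to infinity and the rate at which the objective grows along them. They have long served as a substitute for compactness in existence theory (see \cite{Aus,AT,BBGT,RW}). A separate line of work concerns weak sharp minima \cite{BF}, where the optimality gap dominates a multiple of the distance to the solution set.

Kim, Nguyen and Pham \cite[Theorem 6.4]{KNP} obtained such a bound outside a large ball from a condition on subdifferentials at infinity; see \cite{KTN} for a directional theory. Lara, Tuyen and Nghi \cite[Theorem 3.1]{LTN} obtained it, together with coercivity and a nonempty compact solution set, when the asymptotic function of the objective is positive on the nonzero asymptotic directions of the feasible set. Their proof takes existence and compactness from Rele and Nedi\'c \cite[Theorem 4.2.1]{RN}, and then runs a separate asymptotic argument for the distance bound. The extension to vector problems in \cite{NKT} relies on both results. A shorter derivation can be assembled from the criterion for linear growth of Rockafellar and Wets \cite[Theorem 3.26]{RW}, which is the earlier work closest to ours.

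In this paper we prove \cite[Theorem 3.1]{LTN} in full, without any of these results. We compare the objective $f$ with a cone whose vertex lies on its graph, above an arbitrary feasible point $z$:
\[
 f(x)>f(z)+\tfrac1k\|x-z\|\quad\text{for all feasible $x$ with }\|x\|\ge k,
\]
for a suitable integer $k$. For any $z$ this gives coercivity and existence. For an optimal $z$ it gives the distance bound, with no constant left to estimate. We establish the inequality by normalizing an unbounded sequence. That device is classical, and is used in \cite{AT,LTN,RW}; the inequality is also equivalent to the linear growth studied in \cite{RW}. Our contribution is to prove growth directly in this form, which makes the other steps of both earlier routes unnecessary (see Remark \ref{rem:compare}).

Section \ref{sec2} fixes the notation, and Section \ref{sec3} contains the proof. The next two sections are applications, on which the proof does not depend: Section \ref{sec4} treats linear perturbations and Section \ref{sec5} treats robustly quasiconvex objectives. Results of \cite{LTN} are numbered as in its arXiv version.

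\section{Preliminaries and Basic Definitions}\label{sec2}

We work in the Euclidean space $\R^n$, and write $\B_r:=\{x:\|x\|<r\}$ and $\N:=\{1,2,\dots\}$. For $f\colon\R^n\to\R\cup\{+\infty\}$ we set
\[
 \dom f:=\{x: f(x)<+\infty\},\qquad \epi f:=\{(x,r)\in\R^n\times\R: f(x)\le r\}.
\]
Such a function is \emph{proper} if $\dom f\ne\emptyset$. It is \emph{coercive on} a set $X$ if $f(x)\to+\infty$ as $\|x\|\to\infty$ with $x\in X$. We abbreviate lower semicontinuous to lsc. By the Weierstrass theorem, an lsc function has a nonempty compact set of minimizers on any nonempty compact set.

As in \cite{AT,LTN}, the \emph{asymptotic cone} of a nonempty subset $A$ of a Euclidean space is
\[
 A^\infty:=\{d:\ a_k/t_k\to d\ \text{ for some } a_k\in A \text{ and } t_k\to+\infty\},
\]
and the \emph{asymptotic function} of a proper $f$ is defined by $\epi f^\infty:=(\epi f)^\infty$. Thus
\begin{equation}\label{eq:K}
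 \K(f):=\{d: f^\infty(d)\le0\}=\{d:(d,0)\in(\epi f)^\infty\}.
\end{equation}

The remaining notions appear only in the applications. A set-valued map $F$ is \emph{upper semicontinuous} (usc) at $u$ if each open set containing $F(u)$ also contains $F(v)$ for all $v$ near $u$. The set $\Limsup_{v\to u}F(v)$ consists of the limits of sequences $x_j\in F(v_j)$ with $v_j\to u$.

A proper function $f$ is \emph{quasiconvex} if its sublevel sets are convex. It is \emph{$\alpha$-robustly quasiconvex} \cite{BGJ,PA} if $f_u:=f-\langle u,\cdot\rangle$ is quasiconvex for each $u\in\B_\alpha$. Its \emph{$q$-asymptotic function} \cite{FFV} is
\[
 f^\infty_q(d):=\sup_{y\in\dom f}\ \sup_{t>0}\frac{f(y+td)-f(y)}{t},
\]
and we put $\K_q(f):=\{d:f^\infty_q(d)\le0\}$.

\section{Weak Sharp Minima at Infinity}\label{sec3}

From now on, $f$ is proper and lsc, $X\subset\R^n$ is closed, and $X\cap\dom f\neq\emptyset$. (In \cite{LTN} this intersection is assumed to be unbounded, which we do not need.) We denote by $f_*$ the optimal value and by $\Sol\eqref{P}$ the solution set of the problem
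\begin{equation}\label{P}
 \inf_{x\in X}f(x).\tag{$P$}
\end{equation}

\begin{theorem}[{Lara, Tuyen and Nghi \cite[Theorem 3.1]{LTN}}]\label{thm:main}
Suppose that
\begin{equation}\label{eq:CQ}
 X^\infty\cap\K(f)=\{0\}.
\end{equation}
Then:
\begin{enumerate}[$(a)$]
 \item $f_*$ is finite, and $\Sol\eqref{P}$ is nonempty and compact.
 \item There are $c>0$ and $R>0$ such that
 \[
  f(x)-f_*\ge c\,\dist(x,\Sol\eqref{P})\quad\forall x\in X\setminus\B_R .
 \]
 \item $f$ is coercive on $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
We claim that for each $z\in X\cap\dom f$ there is $k\in\N$ such that
\begin{equation}\label{eq:cone}
 f(x)>f(z)+\tfrac1k\|x-z\|\quad\forall x\in X\setminus\B_k .
\end{equation}
Otherwise, for every $k$ there is $x_k\in X$ with $\|x_k\|\ge k$ and
\[
 \bigl(x_k,\ f(z)+\tfrac1k\|x_k-z\|\bigr)\in\epi f .
\]
Divide this point by $\|x_k\|$. The last coordinate tends to $0$, because $\|x_k\|\to\infty$ and $\|x_k-z\|/\|x_k\|\to1$. So a subsequence converges to some $(d,0)$ with $\|d\|=1$. Then $d\in X^\infty$, and $d\in\K(f)$ by \eqref{eq:K}. This contradicts \eqref{eq:CQ} and proves the claim.

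$(a)$: Fix $z\in X\cap\dom f$. The set $\{x\in X:f(x)\le f(z)\}$ contains $z$, is closed, and lies in $\B_k$ by \eqref{eq:cone}. By the Weierstrass theorem, the minimizers of $f$ on it form a nonempty compact set, and this set is $\Sol\eqref{P}$. The minimum is finite because $f$ is proper.

$(b)$: Apply the claim to a point $z\in\Sol\eqref{P}$. Since $f(z)=f_*$ and $\|x-z\|\ge\dist(x,\Sol\eqref{P})$, we may take $c=1/k$ and $R=k$.

$(c)$: The right-hand side of \eqref{eq:cone} tends to $+\infty$ as $\|x\|\to\infty$.
\end{proof}

We now compare this argument with the two routes mentioned in the introduction.

\begin{remark}\label{rem:compare}\rm
The proof in \cite{LTN} uses \eqref{eq:CQ} twice: inside the existence theorem cited for $(a)$, and again for $(b)$. The second use involves the lower-limit formula for $f^\infty$, nearest points in $\Sol\eqref{P}$, a bound on their norms and a further passage to the limit. Since \eqref{eq:cone} mentions neither $f_*$ nor $\Sol\eqref{P}$, it can be proved before existence is known, and one argument serves for both parts.

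The other route uses the following part of \cite[Theorem 3.26]{RW}: a proper lsc function $g$ satisfies $g^\infty(d)>0$ for all $d\ne0$ if and only if $g\ge\gamma\|\cdot\|+\beta$ for some $\gamma>0$ and $\beta\in\R$. Written out, it has four steps.
\begin{enumerate}[(i)]
 \item Add the indicator function of $X$ to $f$, and bound the asymptotic function of the sum $g$ from below in terms of $f^\infty$ and $X^\infty$.
 \item Prove the criterion. A normalization argument gives linear growth outside a ball, and a lower bound for $g$ on that ball gives $\beta$.
 \item Apply the Weierstrass theorem.
 \item Compare $\|x\|$ with $\dist(x,\Sol\eqref{P})$, then decrease the slope and enlarge the radius to absorb the additive constants.
\end{enumerate}
Our proof keeps only the normalization from (ii) and step (iii). It uses no formula, calculus rule or regularity property of $f^\infty$ beyond the definition.
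\end{remark}

\section{Solution stability}\label{sec4}

For $u\in\R^n$, let $\mu(u)$ and $\Sol(u)$ be the optimal value and the solution set of
\begin{equation}
 \inf_{x\in X}f_u(x),\qquad f_u(x)=f(x)-\langle u,x\rangle.\tag{$P_u$}
\end{equation}
A small linear term only changes the slope in \eqref{eq:cone}, so no further asymptotic argument is needed. The next result contains \cite[Theorems 4.1 and 4.4(b)]{LTN}. Once $(a)$ is known, the rest is the usual reasoning for parametric problems with uniformly bounded sublevel sets (compare \cite[Theorem 1.17]{RW}).

\begin{theorem}[The solution map and the optimal value function]\label{thm:stab}
Suppose that \eqref{eq:CQ} holds, and fix $z\in X\cap\dom f$ and $k\in\N$ satisfying \eqref{eq:cone}. Then, for every $u\in\B_{1/k}$:
\begin{enumerate}[$(a)$]
 \item $f_u$ is coercive and bounded below on $X$, and $\Sol(u)$ is a nonempty compact subset of $\B_k$.
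 \item $|\mu(u)-\mu(v)|\le k\|u-v\|$ for all $v\in\B_{1/k}$.
 \item $\Limsup_{v\to u}\Sol(v)\subset\Sol(u)$, and $\Sol(\cdot)$ is usc at $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(a)$: By \eqref{eq:cone} and the Cauchy--Schwarz inequality,
\[
 f_u(x)>f_u(z)+\bigl(\tfrac1k-\|u\|\bigr)\|x-z\|\quad\forall x\in X\setminus\B_k .
\]
Hence $f_u$ is coercive on $X$, and the nonempty closed set $\{x\in X:f_u(x)\le f_u(z)\}$ lies in $\B_k$. The Weierstrass theorem gives the rest.

$(b)$: For $x\in\Sol(v)\subset\B_k$ we have
\[
 \mu(u)\le f_u(x)=\mu(v)+\langle v-u,x\rangle\le\mu(v)+k\|u-v\|.
\]
Now exchange $u$ and $v$.

$(c)$: Let $v_j\to u$, $x_j\in\Sol(v_j)$ and $x_j\to x$. Then $x\in X$, and lower semicontinuity and $(b)$ give
\[
 f_u(x)\le\liminf_{j\to\infty} f_{v_j}(x_j)=\lim_{j\to\infty}\mu(v_j)=\mu(u).
\]
So $x\in\Sol(u)$. If $\Sol(\cdot)$ were not usc at $u$, there would be an open set $V\supset\Sol(u)$ and points $x_j\in\Sol(v_j)\setminus V$ with $v_j\to u$. By $(a)$, they would have a cluster point. It would lie in $\Sol(u)\setminus V$, which is empty.
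\end{proof}

\begin{remark}\rm
Coercivity in \cite[Theorem 4.1(b)]{LTN} must be understood on $X$, as above. Indeed, $f(x)=x$ and $X=[0,+\infty)$ satisfy \eqref{eq:CQ}, but no $f_u$ is coercive on $\R$.
\end{remark}

\section{The Quasiconvex Case}\label{sec5}

For robustly quasiconvex objectives, stability is proved separately in \cite[Section 5]{LTN}, with $\K_q(f)$ in place of $\K(f)$. In fact the two cones coincide for this class. To see this we combine two devices that appear in the proofs of \cite[Propositions 5.4 and 5.5]{LTN}: passing from segments to a ray, and perturbing $f$ in the direction of that ray.

\begin{proposition}\label{prop:K}
If the proper lsc function $f$ is $\alpha$-robustly quasiconvex for some $\alpha>0$, then $\K_q(f)=\K(f)$.
\end{proposition}

\begin{proof}
Let $d\in\K_q(f)$ and $y\in\dom f$. Then $(y+jd,f(y))\in\epi f$ for all $j\in\N$. Dividing by $j$ and using \eqref{eq:K}, we get $d\in\K(f)$.

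Conversely, let $d\in\K(f)$. As $0\in\K_q(f)$, we may assume that $d\ne0$. Choose $(x_j,r_j)\in\epi f$ and $t_j\to+\infty$ with $(x_j,r_j)/t_j\to(d,0)$. Let $u=sd$, where $0<s<\alpha/\|d\|$. Then
\[
 \frac{f_u(x_j)}{t_j}\le\frac{r_j-\langle u,x_j\rangle}{t_j}\longrightarrow-s\|d\|^2<0,
\]
so $f_u(x_j)\to-\infty$. Fix $y\in\dom f$ and $t>0$. For large $j$ we have $t<t_j$ and $f_u(x_j)\le f_u(y)$, so the quasiconvexity of $f_u$ yields
\[
 f_u\bigl(y+\tfrac{t}{t_j}(x_j-y)\bigr)\le f_u(y).
\]
By lower semicontinuity, $f_u(y+td)\le f_u(y)$, that is, $f(y+td)\le f(y)+st\|d\|^2$. Letting $s\downarrow0$ gives $f(y+td)\le f(y)$. Thus $d\in\K_q(f)$.
\end{proof}

\begin{corollary}
If $f$ is $\alpha$-robustly quasiconvex for some $\alpha>0$ and $X^\infty\cap\K_q(f)=\{0\}$, then all conclusions of Theorems \ref{thm:main} and \ref{thm:stab} hold.
\end{corollary}

\begin{proof}
By Proposition \ref{prop:K}, condition \eqref{eq:CQ} is satisfied.
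\end{proof}

This recovers \cite[Propositions 5.4 and 5.7]{LTN} without assuming that $X$ is convex or contained in $\dom f$. It also adds coercivity and weak sharp minima at infinity to their conclusions.

\section{Conclusions}

The three assertions of the theorem of Lara, Tuyen and Nghi follow from the single inequality \eqref{eq:cone}, whose proof is one normalization in the epigraph. The simplification comes from leaving the point $z$ free: an arbitrary choice gives existence and coercivity, and an optimal choice gives weak sharpness at infinity. Since the inequality survives small linear perturbations, it also gives upper semicontinuity of the solution map and local Lipschitz continuity of the optimal value, in both the general and the robustly quasiconvex settings.

\end{document}
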